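# The Optimal Rate of Topological Information Acquisition with Exact Isoline and Gradient Primitives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reconnaissance model of Baronov and Baillieul, a robot maps isolines and gradient lines of an unknown planar field, starting each curve on a mapped curve of the other type. Progress is measured by the conditional entropy of the topology induced partition, which they reduce by bisection. We determine how far this rate can be improved by deterministic strategies with exact measurements.

Consider the fields near a generic Morse field that obey a fixed $C^{2,\alpha}$ bound, $0<\alpha\le1$. The worst-case number of curves needed to reach entropy $\epsilon$ is $\Lambda\ln\ln(1/\epsilon)$, up to an additive constant. The coefficient $\Lambda$ is an explicit sum over the saddles and depends on the ratios of their Hessian eigenvalues. For $\alpha\ge1/2$ it is attained by alternating the two primitives. For some rougher fields it is attained with gradient lines and only a bounded number of isolines. Strategies that map only isolines after a fixed initial phase are always suboptimal, and we find their exact coefficient as well.

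## I. Introduction

A mobile point sensor can follow a contour of a scalar field, or it can follow the field's gradient. Baronov and Baillieul [1] built a theory of reconnaissance on these two motions. The critical level sets cut the domain into a *topology induced partition* $\mathcal M$, and the isolines mapped in $k$ steps cut it into a *data induced partition* $\mathcal V_k$. The conditional entropy $H(\mathcal M|\mathcal V_k)$ measures what remains to be learned.

In [1], gradient lines explore by finding extrema, and isolines exploit by enclosing the level sets of the saddles. Theorem 6 of [1] states that, once the extrema are known, bisection with isolines drives the entropy to zero. Its argument gives at best a geometric rate, and no lower bound is given.

The goal of this paper is to find the best possible rate. We show that each saddle has an optimal order of convergence $p$ and costs $\ln\ln(1/\epsilon)/\ln p+O(1)$ primitives. For a generic field with Lipschitz Hessian and a saddle with eigenvalues $\lambda,-\nu$, the order for deterministic strategies is
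$$
p=\sqrt{\frac32\left(1+\frac{\max(\lambda,\nu)}{\lambda+\nu}\right)} .
$$
With isolines alone it drops to $(1+\sqrt3)/2$. Gradient lines are therefore needed for optimal exploitation even when every extremum is known.

The closest earlier algorithm is that of Lewis and Pang [2]. It converges superlinearly to a mountain pass, using closest points of level sets and minimization over hyperplanes. Our alternating strategy also uses a closest point, but it may measure the field only along isolines and gradient lines. Level set approximation from point values is studied in [3], and certified computation of separatrices in [4]. These works use different information models and do not give the bounds proved here.

Several of our tools are classical. Maximal orders for scalar root finding go back to Traub [5] and to Brent, Winograd and Wolfe [6], and the recurrence defining $q$ below is that of the secant method. Acting on an arbitrary function consistent with the data is the interpolatory principle of [7]. Our lower bounds use a resisting oracle [8], a method that also yields $\ln\ln(1/\epsilon)$ bounds in convex optimization [9]. The new work is to determine how much a whole mapped curve reveals about a saddle, and to construct perturbations that such a curve cannot detect.

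Section II states the model and the main theorem. Section III relates the entropy to the geometry near a saddle, and Section IV quantifies the information in a mapped curve. Section V gives the optimal strategies, Section VI proves the lower bounds, and Section VII lists open problems. We use the following notation.

- $L=\ln\ln(1/\epsilon)$, and $\mu$ is area.
- $s$ is a saddle of $f$, and $s_g$ is the corresponding saddle of a nearby field $g$.
- $B_r$ is the open disc of radius $r$ about $s$.
- $\xi$ is an isoline, and $\zeta$ is a gradient line.
- $D(\Gamma)$, the *distance* of a curve $\Gamma$, is its distance from $s$.

## II. Reconnaissance with motion primitives

### A. Fields and strategies

Let $X\subset\mathbb R^2$ be a closed topological disc with smooth boundary, and fix $0<\alpha\le1$. A *field* is a function $f\in C^{2,\alpha}(X)$ that is constant on $\partial X$.

The primitive $b^{iso}(z_o)$ maps the connected component of the level set through $z_o$. The primitive $b^{grad}(z_o)$ maps the closure of the full gradient orbit through $z_o$. Each returns the exact curve and the values of $f$ on it. The boundary counts as a mapped isoline.

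The cells of $\mathcal M$ are the components left when the level set components containing critical points are removed from $X$. The cells of $\mathcal V_k$ are the components left when the isolines and extrema mapped by the first $k$ primitives are removed. As in [1],
$$
H(\mathcal M|\mathcal V_k)=-\sum_{M_i\in\mathcal M}\sum_{V\in\mathcal V_k}\frac{\mu(M_i\cap V)}{\mu(X)}\log_2\frac{\mu(M_i\cap V)}{\mu(V)} .
$$

A *strategy* is a deterministic rule that chooses the next primitive from the data. It may depend on $\epsilon$, and only primitives are counted. We consider three classes, all modeled on [1].

- A *protocol* strategy starts isolines on mapped gradient lines, and gradient lines on mapped isolines [1, Sec. III].
- A *conservative* strategy is a protocol strategy that maps only isolines after its first $N_0$ steps, where $N_0$ is independent of $\epsilon$ [1, Thm. 6].
- A *free* strategy starts isolines on mapped gradient lines but may start gradient lines anywhere, as in the game of [1, Sec. VI].

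### B. The main result

For a saddle with Hessian eigenvalues $\lambda>0>-\nu$, put $\theta=\max(\lambda,\nu)/(\lambda+\nu)$. Let $q(b)=(1+\sqrt{1+4b})/2$, the positive root of $q^2=q+b$.

**Definition 1.** With $a=\alpha/2$ and $b=\alpha\theta$, the *order* of the saddle is
$$
p_s=\begin{cases}
q(a) & \text{(conservative)},\\
\max\left\{\sqrt{(1+a)(1+b)},\ q(b)\right\} & \text{(protocol)},\\
1+\alpha & \text{(free)}.
\end{cases}\tag{1}
$$
We set $\Lambda(f)=\sum_s 1/\ln p_s$, summing over the saddles of $f$.

A field is *admissible* if it satisfies the following two genericity assumptions.

**Assumption 1.** The field is Morse, has a saddle, and has no critical point on $\partial X$. Its saddle values are distinct, and no gradient line joins two saddles.

**Assumption 2.** At each saddle, $\theta\ne1/2$ and the two terms of the maximum in (1) are different.

For an admissible $f_0$ and a number $M>\|f_0\|_{C^{2,\alpha}}$, let $\mathcal F$ be the set of fields with
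$$
\|f-f_0\|_{C^2}\le\rho,\qquad \|f\|_{C^{2,\alpha}}\le M .
$$

**Theorem 1.** *Let $\rho>0$ be sufficiently small and $N_0$ sufficiently large, depending on $f_0$, $M$ and $\alpha$. For each of the three classes there is a constant $C$ such that the following hold for all $0<\epsilon<1/3$. Strategies may depend on $\mathcal F$.*

*(i) Some strategy in the class reaches $H(\mathcal M|\mathcal V_k)\le\epsilon$ on every $f\in\mathcal F$ with $k\le\Lambda(f)L+C$.*

*(ii) For every strategy in the class there is an $f\in\mathcal F$, with $\Lambda(f)=\Lambda(f_0)$, on which $H(\mathcal M|\mathcal V_k)>\epsilon$ for all $k<\Lambda(f)L-C$.*

For protocol and free strategies, Corollary 1 removes the knowledge of $\mathcal F$ at a cost of $o(L)$ primitives.

**Remark 1.** For $\alpha=1$, the cost of one saddle is as follows.

| Class | Order | Coefficient of $L$ |
|---|---|---|
| Conservative | $(1+\sqrt3)/2$ | $3.21$ |
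| Protocol | $\sqrt{3(1+\theta)/2}$ | between $1.82$ and $2.47$ |
| Free | $2$ | $1.44$ |

For every $\alpha$ the three orders are strictly increasing, because $q(a)<1+a$ and $a\le b<\alpha$.

**Remark 2.** Write $q=q(b)$. The first term of the maximum in (1) is the larger exactly when $q+1/(q-1)>2/\alpha$. The left side decreases strictly with $\theta$, so Assumption 2 excludes at most two values of $\theta$. The inequality holds for all $\theta<1$ when $(1+\alpha)q(\alpha)\ge2$, in particular when $\alpha\ge1/2$. It is reversed, for example, at $\alpha=1/4$, $\theta=9/10$.

## III. Geometry of a field near a saddle

This section shows that the entropy is governed by how closely the robot approaches each saddle.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are uniform over $\mathcal F$. We use small constants $r_0\gg r_1\gg\dots\gg r_4$, chosen in that order, and choose $\rho$ last. For small $\rho$, the critical points of each $f\in\mathcal F$ correspond to those of $f_0$ and are uniformly nondegenerate.

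### A. Passage past a saddle

Fix $f\in\mathcal F$ and a saddle $s$. Take orthonormal coordinates $z=(x,y)$ centered at $s$ in which
$$
\nabla^2f=\operatorname{diag}(\lambda,-\nu)+O(|z|^\alpha),\qquad
\nabla f=(\lambda x,-\nu y)+O(|z|^{1+\alpha}).\tag{2}
$$
By the stable manifold theorem, the separatrices in a disc of uniform size are $C^1$ graphs $y=\phi(x)$ and $x=\psi(y)$ of small slope. Since $\phi'=f_y/f_x=-(\nu/\lambda)\phi/x+O(|x|^\alpha)$, integration gives $\phi=O(|x|^{1+\alpha})$. Likewise $\psi=O(|y|^{1+\alpha})$. Put
$$
u=x-\psi(y),\qquad v=y-\phi(x),\qquad \gamma=\lambda/(\lambda+\nu)\le\theta .
$$
Part (c) of the next lemma is the classical saddle passage estimate.

**Lemma 1.**

*(a) No isoline or gradient line comes within $2r_0$ of two saddles. A gradient line meets $B_r$, $r\le2r_0$, in at most one arc. This part uses only $C^2$-closeness to $f_0$.*

*(b) An isoline $\xi$ of level $l$ that meets $B_{r_0}$ has $D=D(\xi)\asymp|l-f(s)|^{1/2}$. Suppose also that $l>f(s)$, $D\le r_1$ and $|s'-s|=O(D^{1+\alpha})$. Then any point of $\xi$ nearest to $s'$ has $|u|\le CD$ and $|v|\le CD^{1+\alpha}$.*

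*(c) Along the ascending flow in $B_{2r_0}$, the coordinates $u,v$ keep their signs, $|u|$ grows and $|v|$ decays. The gradient line through a point of $B_{r_0}$ has distance*
$$
D\asymp|u|^{1-\gamma}|v|^\gamma .\tag{3}
$$

*Proof.* (a) For isolines this follows from the distinct saddle values. Along the gradient flow in a small fixed disc about $s$,
$$
\frac{d^2}{dt^2}|z|^2=2|\nabla f|^2+2z\cdot(\nabla^2f)\nabla f\ge c|z|^2 .
$$
So each visit to that disc meets $B_r$ in at most one arc.

As $r_0,\rho\to0$, the time needed to leave the fixed disc from $B_{2r_0}$ tends to infinity, in either time direction. The exit points therefore approach separatrices of $f_0$. These end at extrema or cross $\partial X$ transversally. By continuous dependence, the line follows such a separatrix to the boundary or into a trapping neighborhood of an extremum. It does not come near a saddle again.

(b) We may assume $D>0$. At a point $z\in\xi$ nearest to $s'$, we have $|z|\asymp D$, and $z-s'$ is parallel to $\nabla f(z)$. By (2), $(\lambda+\nu)xy=O(D^{2+\alpha})$. Thus one coordinate is $O(D^{1+\alpha})$ and the other has order $D$. Hence $|l-f(s)|\asymp D^2$, and the small coordinate is $y$ when $l>f(s)$. The first claim is the case $s'=s$.

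(c) The function $\dot v=f_y-\phi'(x)f_x$ vanishes on $v=0$, and its $y$-derivative is $-\nu+O(|z|^\alpha)$. Hence $\dot v=(-\nu+O(|z|^\alpha))v$. Similarly $\dot u=(\lambda+O(|z|^\alpha))u$.

Since $|z|\asymp\max(|u|,|v|)$, the integral of $|z|^\alpha$ over a passage is bounded. The right side of (3) is therefore conserved up to a constant factor. It is always at most $C|z|$, and it has order $|z|$ at the point of the arc where $|u|=|v|$. If $uv=0$, both sides of (3) vanish. ∎

### B. Bounds on the conditional entropy

The critical level set through $s$ is a figure eight. It divides the plane into three regions.

**Lemma 2.** *If no mapped curve meets $B_\delta$, where $\delta\le r_0$, then $H(\mathcal M|\mathcal V_k)\ge c\delta^2$.*

*Proof.* The disc lies in one cell $V\in\mathcal V_k$. The figure eight cuts the disc into four sectors of area at least $c\delta^2$, and adjacent sectors lie in different cells of $\mathcal M$. Let $P=\max_i\mu(M_i\cap V)/\mu(V)$. Then
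$$
\mu(X)H(\mathcal M|\mathcal V_k)\ge\mu(V)\log_2(1/P)\ge\mu(V)(1-P)\ge c\delta^2 .\qquad∎
$$

**Lemma 3.** *Let $\tau$ be small. Suppose that each saddle has an estimate $l_s$ with $|l_s-f(s)|\le\tau/2$. Suppose it also has mapped gradient lines $\zeta_+,\zeta_-$ of distance at most $r_1$, on which $(u,v)$ has signs $(+,+)$ and $(-,-)$ respectively. Then mapping the four isolines from $\zeta_\pm$ at levels $l_s\pm\tau$, for every saddle, gives $H(\mathcal M|\mathcal V_k)\le C\sqrt\tau$.*

*Proof.* Let $P_s$ be the component of $\{|f-l_s|<\tau\}$ containing $s$. It is a thin neighborhood of the figure eight. It meets three cells of $\mathcal M$ and has one boundary isoline in each of the three regions.

The lines $\zeta_\pm$ cross opposite branches at $s$, and opposite branches belong to different lobes. So all three boundary isolines are mapped. Each cell of $\mathcal V_k$ now either lies in some $P_s$ or misses every saddle level set. Cells of the second kind contribute no entropy, so $\mu(X)H\le\log_23\,\sum_s\mu(P_s)$.

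Near every point of $X$, some first or second directional derivative of $f$ is bounded away from zero. Integrating along lines in that direction gives $\mu(P_s)\le C\sqrt\tau$. ∎

## IV. The information in a mapped curve

Two fields $f,g\in\mathcal F$ *share* a curve if it is an isoline of both, or a gradient line of both, and $f=g$ on it. We bound how much such fields can differ. Coordinates and distances refer to $f$.

By nondegeneracy,
$$
|s_g-s|\le C|\nabla g(s)|,\qquad |g(s_g)-g(s)|\le C|\nabla g(s)|^2 .\tag{4}
$$
If a shared curve contains $s$, it ends or crosses itself there. Then $s_g=s$ and $g(s_g)=f(s)$. We therefore consider only curves of positive distance.

### A. One gradient line

A gradient line turns a corner near the saddle, and this determines the whole quadratic part of the field.

**Proposition 1.** *Let $f,g$ share a gradient line $\zeta$ with $0<D=D(\zeta)\le r_1$. Then on $B_{r_0}$,*
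$$
|\nabla^i(g-f)(z)|\le C(D+|z|)^{2+\alpha-i},\qquad i=0,1,2 .
$$
*In particular, $|s_g-s|\le CD^{1+\alpha}$ and $|g(s_g)-f(s)|\le CD^{2+\alpha}$.*

*Proof.* Let $w=g-f$. Both gradients are tangent to $\zeta$ and have the same tangential component, so $w$ and $\nabla w$ vanish on $\zeta$.

Let $z_0$ be the point of $\zeta$ nearest to $s$. Take $z_1,z_2\in\zeta$ on either side of it with $|z_i|=KD$. By Lemma 1(c), $|v|\le CD$ on the ascending side and $|u|\le CD$ on the descending side. For a large constant $K$, the vectors $z_i-z_0$ are thus nearly parallel to the two axes and have length of order $D$.

Taylor's formula gives $\nabla^2w(z_0)(z_i-z_0)=O(D^{1+\alpha})$, so $\nabla^2w(z_0)=O(D^\alpha)$. Expanding about $z_0$ proves the displayed bounds, and (4) gives the rest. ∎

### B. Isolines

An isoline determines the quadratic part only up to a scalar factor. A second isoline is needed to estimate that factor.

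**Proposition 2.** *Let $f,g$ share an isoline $\xi$ of level $l=f(s)+h$, with $0<D=D(\xi)\le r_1$. Then $|s_g-s|\le CD^{1+\alpha}$. If they also share an isoline of level $f(s)+\tilde h$ and distance at most $r_1$, where $|\tilde h|\ge2|h|$, then*
$$
|g(s_g)-f(s)|\le C|h|\,|\tilde h|^{\alpha/2}.\tag{5}
$$

*Proof.* Put $F(z)=(f(Dz)-l)/D^2$ and $G(z)=(g(Dz)-l)/D^2$. Let $z_0$, with $|z_0|=1$, be a nearest point of the rescaled isoline. Define $Q=\frac12(\lambda x^2-\nu y^2)-h_0$, with $h_0$ chosen so that $Q(z_0)=0$. By Lemma 1(b), $|h_0|\asymp1$.

Let $P$ be the quadratic Taylor polynomial of $G$ at $0$. On $|z|\le2$, both $F-Q$ and $G-P$ are $O(D^\alpha)$ in $C^2$. The arc of $\{F=0\}$ of length $1/4$ starting at $z_0$ is therefore within $O(D^\alpha)$ of the corresponding arc $A$ of the hyperbola $\{Q=0\}$. Since $G$ vanishes on the first arc,
$$
\sup_A|P|\le CD^\alpha(1+\|P\|),
$$
where $\|\cdot\|$ is a fixed norm on quadratic polynomials.

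A quadratic that vanishes on an arc of a nondegenerate hyperbola is a multiple of its equation. The parameters $(\lambda,\nu,z_0)$ range over a compact set of such hyperbolas. Hence, for some scalar $\kappa$,
$$
\|P-\kappa Q\|\le C\sup_A|P|\le CD^\alpha(1+\|P\|).
$$
The Hessian of $P$ is bounded, so $|\kappa|\le C+CD^\alpha\|P\|$. For small $D$ these inequalities give $\|P\|\le C$, $|\kappa|\le C$ and $\|P-\kappa Q\|\le CD^\alpha$.

In the original scale, $W=g-l-\kappa(f-l)$ therefore satisfies
$$
|\nabla W(s)|\le CD^{1+\alpha},\qquad |W(z)|\le C(D+|z|)^{2+\alpha}.
$$
Since $\nabla g(s)=\nabla W(s)$, (4) gives the first claim. It also gives $g(s_g)-f(s)=(1-\kappa)h+O(|h|^{1+\alpha/2})$.

At a nearest point of the second isoline, $W=(1-\kappa)(\tilde h-h)$ and $|W|\le C|\tilde h|^{1+\alpha/2}$. Thus $|1-\kappa|\le C|\tilde h|^{\alpha/2}$, which proves (5). ∎

### C. Two gradient lines

Two gradient lines reveal how fast nearby orbits separate. This allows the robot to aim at the saddle from a fixed distance.

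**Proposition 3.** *Let $f,g$ share distinct gradient lines $\zeta,\tilde\zeta$ with $u>0$ and distances $0<D\le\tilde D\le r_1$. For a constant $K$, the ascending separatrix of $g$ on the side $x>0$ contains a graph $y=\phi_g(x)$ over $KD\le x\le r_0/2$. The gradient line of $f$ through any point of this graph has distance at most $CD\tilde D^{\alpha\gamma}$.*

*Proof.* Work in the region $KD\le x\le r_0/2$, $|y|\le x$, with $K$ large. By (3), $\zeta$ crosses it as a graph $y=\beta(x)$ with
$$
|\beta-\phi|\asymp D(D/x)^{\nu/\lambda}.
$$
The same holds for $\tilde\zeta$ on $x\ge K\tilde D$, with $\tilde D$ in place of $D$.

By Proposition 1, $g$ also satisfies (2) in this region. Its saddle is displaced by $O(D^{1+\alpha})$, and its principal axes are rotated by $O(D^\alpha)$. Its separatrix is therefore a graph with $\phi_g=O(x^{1+\alpha})$.

Let $S_f=f_y/f_x$ and $S_g=g_y/g_x$. From (2) and the identity $\partial_yS_f=f_{yy}/f_x-f_yf_{xy}/f_x^2$, both slope fields satisfy
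$$
\partial_yS=-\frac{\nu}{\lambda x}+O(x^{\alpha-1}),\qquad
|\partial_yS(x,y_1)-\partial_yS(x,y_2)|\le\frac{C|y_1-y_2|^\alpha}{x}.\tag{6}
$$
Put $E=\ln\big((\beta-\phi_g)/(\beta-\phi)\big)$. At $x=KD$ the denominator has order $D$ and $\phi_g-\phi=O(D^{1+\alpha})$, so $E(KD)=O(D^\alpha)$. Distinct orbits of one field do not meet, so $E$ is defined throughout.

By the mean value theorem,
$$
E'=\partial_yS_g(x,y_1)-\partial_yS_f(x,y_2),
$$
with $y_1$ between $\beta$ and $\phi_g$, and $y_2$ between $\beta$ and $\phi$. The first estimate in (6) gives $|E|\le Cx^\alpha$ everywhere. In particular, $|E|\le C\tilde D^\alpha$ for $x\le K\tilde D$.

For $x\ge K\tilde D$, all four graphs lie within $d(x)=C\tilde D(\tilde D/x)^{\nu/\lambda}$ of one another. The function $S_g-S_f$ vanishes on both shared lines, so its $y$-derivative vanishes somewhere between them. The second estimate in (6) now gives $|E'|\le Cd(x)^\alpha/x$. The integral of this bound over $x\ge K\tilde D$ is $O(\tilde D^\alpha)$.

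Thus $|\phi_g-\phi|\le C\tilde D^\alpha|\beta-\phi|$ on the whole interval, and (3) completes the proof. ∎

## V. Optimal reconnaissance strategies

We first bring the robot near each saddle, and then iterate the estimates of Section IV.

### A. Initialization

**Lemma 4.** *Let $z$ be an interior regular point of $f_0$, and let $U$ be a neighborhood of $z$. If $\rho$ is small, a fixed number of protocol steps maps an isoline and a gradient line meeting $U$, for every $f\in\mathcal F$.*

*Proof.* Near a regular point there is a chart in which isolines are horizontal and gradient lines are vertical. Consider the interior regular points that can be reached from $\partial X$ by a finite alternating chain of regular gradient and isoline arcs of $f_0$. By the charts, this nonempty set is open and closed in the connected set of interior regular points. So it contains $z$.

Fix such a chain. Start each primitive at a point of the previous curve nearest to the next corner of the chain. Finally, start a primitive of the other type at a point nearest to $z$. The claim follows from continuous dependence for ordinary differential equations. ∎

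When treating a given saddle, replace $f$ by $-f$ if necessary so that $\lambda>\nu$, and hence $\gamma=\theta$. By Assumption 2, this choice and the larger term in (1) are the same throughout $\mathcal F$.

Apply Lemma 4 in the saddle coordinates of $f_0$ to map the following curves:

- an isoline $\xi_0$ passing near $(r_2,0)$;
- gradient lines $\zeta_\pm$ passing near $\pm(r_3,r_3)$;
- a gradient line $\zeta_1$ passing near $(r_4,r_4)$.

This takes $O(1)$ primitives for all saddles together. We take $N_0$ to be at least that number.

### B. The iteration

Call $g\in\mathcal F$ *consistent* if it shares all mapped curves with $f$. Let $l^-$ and $l^+$ be the infimum and supremum of $g(s_g)$ over consistent fields, and put $\omega=l^+-l^-$. In each step below, $g$ is any field consistent with the data at that moment.

**Algorithm 1.** Set $\tau=c\epsilon^2$ with $c$ small. For each saddle, repeat the applicable rule until $\omega\le\tau/2$. Then map the isolines of Lemma 3 with $l_s=l^+$. Initially the "last gradient line" is $\zeta_1$.

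- **Rule A** (protocol class, first term of the maximum larger). From the last gradient line, map the isoline of level $l^++\omega$. Then map the gradient line from a point of that isoline nearest to $s_g$.
- **Rule G** (protocol class, second term larger). Map the gradient line from the point where the separatrix $y=\phi_g(x)$ meets $\xi_0$.
- **Rule I** (conservative class). From $\zeta_+$, map the isoline of level $g(s_g)$. In the first two steps, use instead the levels $r_3^2$ and $r_4^2$ above the saddle value of $f_0$.
- **Rule F** (free class). Map the gradient line through $s_g$.

*Proof of Theorem 1(i).* If a mapped curve contains $s$, then $\omega=0$ and the iteration stops. Otherwise let $D_j>0$ be the distances of the successive gradient lines. Proposition 1 gives $\omega\le CD_j^{2+\alpha}$.

Under Rule A, the chosen level exceeds $f(s)$ by an amount between $\omega$ and $2\omega$. The last gradient line attains this level inside $B_{r_0}$. By Lemma 1(b), the new isoline has distance $D\le CD_j^{1+a}$. Proposition 2 gives $|s_g-s|\le CD^{1+\alpha}$. By Lemma 1(b) again, the next starting point has $|u|\le CD$ and $|v|\le CD^{1+\alpha}$. Then (3) gives
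$$
D_{j+1}\le CD^{1+b}\le CD_j^{(1+a)(1+b)}
$$
at a cost of two primitives.

Under Rule G, Proposition 3 gives $D_{j+1}\le CD_jD_{j-1}^{\,b}$, starting from $\zeta_+$ and $\zeta_1$. The distances decrease strictly and every line has $u>0$, so the hypotheses persist.

Under Rule I, let $f(s)+h_j$ be the successive levels. By (5), both $|h_{j+1}|$ and the current $\omega$ are at most $C|h_j||h_{j-1}|^a$. This is at most $|h_j|/2$, so the hypotheses again persist.

Under Rule F, $D_{j+1}\le|s_g-s|\le CD_j^{1+\alpha}$.

Taking logarithms gives linear recurrences. Their additive constants disappear after a fixed shift of the variable, and the shifted initial values are positive because $r_3$ and $r_4$ are small. In every case, $\ln(1/\omega)\ge cp_s^{\,j}$ after $j\ge2$ primitives. The iteration therefore stops within $L/\ln p_s+O(1)$ primitives. Summing over the saddles and applying Lemma 3 proves (i). ∎

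### C. Reconnaissance without prior information

**Corollary 1.** *In the protocol class and in the free class there is a strategy, depending only on $X$, $\alpha$ and $\epsilon$, with the following property. For every fixed admissible $f$, it reaches entropy $\epsilon$ within $(\Lambda(f)+o(1))L$ primitives as $\epsilon\to0$.*

*Proof.* Use integer values of $M$. Since $C^2(X)$ is separable, the admissible fields are covered by countably many classes $\mathcal F_1,\mathcal F_2,\dots$ to which Theorem 1 applies. Each class is compact in $C^2$.

Fix an infinite protocol schedule in which every point of a countable dense subset of every mapped curve is eventually a starting point. If a mapped curve meets one of the charts in the proof of Lemma 4, then the mapped curves are dense in that chart. By connectedness they are dense in $X$.

Run $\lceil\sqrt L\rceil$ steps of this schedule. Then run the strategy of Theorem 1(i) for the first $\mathcal F_i$ that contains a consistent field. If $f\notin\mathcal F_i$, compactness and density exclude $\mathcal F_i$ after finitely many steps. So for small $\epsilon$, the chosen class is the first one containing $f$. ∎

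## VI. Lower bounds

An adversary will modify the field near a saddle without changing any curve already mapped. Modifications inside unvisited discs do not give the sharp coefficient. When the robot repeats a primitive, the adversary must also modify the field across the last curve.

### A. Perturbations that a mapped curve cannot detect

**Proposition 4.** *There is a constant $\eta_0>0$ with the following property. Let $f\in\mathcal F$, $0<r\le r_1$ and $0<\eta\le\eta_0$. Suppose a primitive is requested at $z_o\notin B_r$. Let $\Gamma$ be empty or a curve of $f$ of the requested type. Assume that $\Delta=\min(r,D(\Gamma))>0$, where $D(\emptyset)=\infty$.*

*Then there is a function $w$, compactly supported in $B_r$, with $\|w\|_{C^{2,\alpha}}\le C\eta r^{-\alpha}$, such that:*

1. *$s$ is a saddle of $f+w$, and its Hessian is a positive multiple of that of $f$;*
2. *$\Gamma$ is a curve of $f+w$ of the same type, with the same values;*
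3. *the requested curve of $f+w$ has distance at least $c\Delta\eta^{1/2}$ if it is an isoline, and at least $c\Delta\eta^\theta$ if it is a gradient line.*

*Proof.* We use small constants $\sigma\gg\sigma_1$, fixed before $r_1$. If $\Gamma\neq\emptyset$ and $D(\Gamma)\ge\sigma_1r$, replace $r$ by $\sigma_1r$ and $\Gamma$ by $\emptyset$. This changes only constants. So assume that $\Gamma=\emptyset$ or $D(\Gamma)<\sigma_1r$.

*Isolines.* Let $\chi_0\ge0$ be a smooth cutoff, supported in the open unit disc and equal to $1$ on $|z|\le1/2$. Put
$$
w_1=\begin{cases}\eta\,\chi_0(z/r)\,(f-l)&\text{if }\Gamma\text{ has level }l,\\ \eta\,\chi_0(z/r)\,r^2&\text{if }\Gamma=\emptyset .\end{cases}
$$
In the first case $f+w_1-l=(1+\eta\chi_0)(f-l)$, so the level set is unchanged. The norm bound and properties 1 and 2 follow in both cases.

By Lemma 1(b), $|w_1(s)|\ge c\eta\Delta^2$, whereas $w_1(z_o)=0$. For one of the choices $w=0$ and $w=w_1$, the requested level therefore differs from the saddle value by at least $c\eta\Delta^2$. The Hessian is bounded, so property 3 follows.

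*Gradient lines.* Let $\zeta$ be the line of $f$ through $z_o$. If $D(\zeta)\ge\sigma_1r$, take $w=0$. Otherwise, after changing the sign of $f$ and reflecting if necessary, we may assume that $\zeta$ descends from $z_o$ toward $s$ with $u>0$.

Rescale by $F(z)=(f(rz)-f(s))/r^2$, and measure all lengths in units of $r$. Let $R=[\frac14,\frac12]\times[-\frac14,\frac14]$. On $R$, both $u$ and $F_x$ are positive and of order $1$, and $F_y=O(|y|+\sigma)$. By Lemma 1, a gradient line of distance below $\sigma_1$ misses $R$ unless it has $u>0$. In that case it meets $R$ in a single graph over $[\frac14,\frac12]$, with $|y|\le\sigma$.

If $\Gamma$ meets $R$, put $\Gamma'=\Gamma$. Otherwise let $\Gamma'$ be an auxiliary gradient line with $u>0$ and $c\sigma_1\le D(\Gamma')<\sigma_1$. In either case $D(\Gamma')\ge c\Delta$. Write $\Gamma'\cap R$ as $y=\beta(x)$. Since $\beta'=S(x,\beta)$ with $S=F_y/F_x$, the $C^{2,\alpha}$ norm of $\beta$ is bounded.

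Fix a nonzero smooth $\chi\ge0$ supported in $(\frac14,\frac12)$. Fix a cutoff $\chi_1$ supported in $(-\frac14,\frac14)$ and equal to $1$ on $[-\frac18,\frac18]$. Define
$$
W=\eta\,\chi(x)\,\chi_1(y)\,(y-\beta(x))^2,\qquad w_1(z)=r^2W(z/r).
$$
The norm bound holds. The function $W$ vanishes near $s$, and $W$ and $\nabla W$ vanish on $\Gamma$. This gives properties 1 and 2.

Let $y_\eta(x)$ describe the requested line of $F+W$ as it crosses $R$ from $x=\frac12$ to $x=\frac14$. Let $y_0(x)$ describe $\zeta$, and put $e_\eta=y_\eta-\beta$. The entry value $e_*=e_\eta(\frac12)$ is independent of $\eta$, and $|e_*|\le2\sigma$. While $|y_\eta|\le\frac18$, expanding $(F_y+W_y)/(F_x+W_x)$ gives
$$
y_\eta'=S(x,y_\eta)+\eta\,e_\eta\left(\frac{2\chi(x)}{F_x}+O(|y_\eta|+\sigma)\right).\tag{7}
$$
Since $S$ is Lipschitz, $|e_\eta'|\le C|e_\eta|$. Thus $e_\eta$ keeps the sign and order of magnitude of $e_*$, and $|y_\eta|\le C\sigma<\frac18$ throughout. The same holds for $\eta=0$.

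By (7), the difference $Y=y_\eta-y_0$ satisfies
$$
Y'=A(x)Y+\eta\,e_\eta\left(2\chi/F_x+O(\sigma)\right),\qquad Y(\tfrac12)=0,
$$
with $A$ bounded. The constants here do not depend on $\sigma$. For small $\sigma$, variation of constants gives
$$
|Y(\tfrac14)|\ge c\eta|e_*|\ge c\eta|e_0(\tfrac14)| .
$$
Let $v_0$, $v_\eta$ and $v_*$ be the $v$-coordinates of $y_0$, $y_\eta$ and $\beta$ at $x=\frac14$. The last inequality says that $|v_\eta-v_0|\ge c\eta|v_0-v_*|$. Either $|v_0|\ge|v_*|/2$ or $|v_0-v_*|\ge|v_*|/2$. In both cases
$$
\max(|v_0|,|v_\eta|)\ge c\eta|v_*| .
$$
Choose $w=0$ or $w=w_1$ to attain this maximum.

After leaving $R$, the requested line follows an orbit of $f$. It cannot cross $x=\frac14$ backwards within the unit disc, and by Lemma 1(a) it does not return after leaving that disc. Its ascending half from $z_o$ misses the disc. By (3), its distance is at least
$$
c(\eta|v_*|)^\gamma\ge c\eta^\gamma D(\Gamma')\ge c\eta^\theta\Delta .\qquad∎
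$$

### B. The adversary

*Proof of Theorem 1(ii).* The adversary holds a current field, initially $f_0$. If a requested curve of that field comes within $r_0$ of a saddle, the primitive is *charged* to that saddle. The adversary then perturbs the field there before answering. Other requests are answered without any change.

A charged curve is unchanged until it reaches the support of the perturbation. By Lemma 1(a), it therefore still avoids the other saddles. We may thus treat each saddle separately.

Put $t_j=t_02^{-j}$. The $j$th perturbation at a saddle will have norm at most $Ct_j$. For a small constant $t_0$, all current fields then stay in $\mathcal F$.

*Protocol strategies.* We construct radii $r_1=\delta_0\ge\delta_1\ge\cdots$ with the following invariant. After $j$ charges, no mapped curve meets $B_{\delta_j}$, and only the $j$th charged curve can meet $B_{\delta_{j-1}}$.

At the $j$th charge, apply Proposition 4 with $\eta=t_jr^\alpha$ and the following choices.

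- If $j=1$, or the type differs from that of the previous charge, take $r=\delta_{j-1}$ and $\Gamma=\emptyset$.
- If the type is repeated, take $r=\delta_{j-2}$ and let $\Gamma$ be the previous charged curve.

The starting point lies on a mapped curve of the other type, so $z_o\notin B_r$ in both cases. All earlier answers remain valid, and the position of the saddle and its value of $\theta$ are unchanged.

Since $\Delta\ge\delta_{j-1}$, we may set $\delta_j=c\delta_{j-1}\eta^{1/2}$ for an isoline and $\delta_j=c\delta_{j-1}\eta^\theta$ for a gradient line. Put $d_j=\ln(1/\delta_j)$. Let $a_j=a$ for an isoline and $a_j=b$ for a gradient line. Then
$$
d_j\le\begin{cases}(1+a_j)\,d_{j-1}+Cj&\text{after a change of type},\\ d_{j-1}+a_jd_{j-2}+Cj&\text{after a repetition}.\end{cases}\tag{8}
$$

Let $p=p_s$. Since $a\le b$, we have $1+a\le p<2$. Give the $j$th charge the weight $\pi_j=1$ if it is a gradient line, and $\pi_j=(1+a)/p\le1$ if it is an isoline. Assign index $0$ the type opposite to that of index $1$.

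After a change of type,
$$
(1+a_j)\pi_{j-1}\le p\pi_j .
$$
For an isoline this is an equality. For a gradient line it says that $(1+a)(1+b)\le p^2$.

After a repetition,
$$
p\pi_{j-1}+a_j\pi_{j-2}\le p\pi_j+a_j\le p^2\pi_j .
$$
For a gradient line the last step says that $p\ge q(b)$. For an isoline it says that $1+2a\le p(1+a)$, which follows from $p\ge1+a$.

By (8), the numbers $A_j=\max_{i\le j}d_i/(\pi_ip^i)$ satisfy $A_j\le A_{j-1}+Cjp^{-j}$. They are therefore bounded, and for every sequence of types
$$
d_j\le Cp_s^{\,j}.\tag{9}
$$

*Conservative strategies.* Use the same adversary. For $j>N_0+1$, (8) reads $d_j\le d_{j-1}+ad_{j-2}+Cj$. This gives (9) with $p_s=q(a)$.

*Free strategies.* Here we maintain only an unvisited disc $B_{\delta_j}$, whose center moves with the saddle. Write $\delta=\delta_{j-1}$, $t=t_j$ and $r=t\delta$.

Suppose first that $z_o\notin B_r$, as is always the case for an isoline. Proposition 4, with $\Gamma=\emptyset$ and $\eta=tr^\alpha$, keeps the new curve at distance at least $cr\eta\ge ct^3\delta^{1+\alpha}$.

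Suppose instead that a gradient line is requested at $z_o\in B_r$. Let $s'=t\delta^{1+\alpha}(\pm1,\pm1)$, with signs opposite to those of the coordinates of $z_o$. Add
$$
w(z)=-\chi_0(z/\delta)\,\nabla f(s')\cdot z .
$$
This has norm $O(t)$ and moves the saddle to $s'$. Both coordinates of $z_o-s'$ have magnitude at least $t\delta^{1+\alpha}$, and $|z_o-s'|\le Ct\delta$.

The principal axes rotate by $O((t\delta)^\alpha)$. Passing to the new coordinates $(u,v)$ therefore changes each coordinate of $z_o-s'$ by $O((t\delta)^{1+\alpha})$. For small $t_0$, both $|u|$ and $|v|$ are at least $t\delta^{1+\alpha}/2$. By (3), the new curve has distance at least $ct\delta^{1+\alpha}$ from $s'$.

In either case we may take $\delta_j=ct^3\delta^{1+\alpha}$, and the new disc lies in the old one. Hence $d_j\le(1+\alpha)d_{j-1}+Cj$, which gives (9) with $p_s=1+\alpha$.

*Counting primitives.* Stop after $k$ primitives, of which $j_s$ were charged to $s$. The current field $f$ produces exactly the answers given, and $\Lambda(f)=\Lambda(f_0)$.

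Suppose the entropy on $f$ was at most $\epsilon$ at some time up to $k$. Lemma 2 then gives $c\delta_{j_s}^2\le\epsilon$ at every saddle. By (9), $j_s\ge L/\ln p_s-C$. Since $k\ge\sum_sj_s$, we obtain $k\ge\Lambda(f)L-C$. ∎

### C. Other degrees of smoothness

No finite amount of smoothness removes the growth of order $\ln\ln(1/\epsilon)$. With control of only two derivatives, nothing faster than a geometric rate can be guaranteed.

**Theorem 2.** *Let $f_0\in C^\infty$ satisfy Assumption 1, let $m\ge2$ be an integer, and let $\rho>0$. Allow each primitive to report all derivatives of the field along its curve. For every protocol strategy and all small $\epsilon$, there is a $C^\infty$ field with $\|f-f_0\|_{C^m}\le\rho$ on which reaching entropy $\epsilon$ takes at least*
$$
\sum_s\frac{L}{\ln\big(1+(m-2)\theta_s\big)}-C\quad(m\ge3),\qquad\qquad c\ln(1/\epsilon)\quad(m=2)
$$
*primitives. The constants depend on $f_0$, $m$ and $\rho$.*

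*Proof.* Run the protocol adversary, but always take $\Gamma=\emptyset$, $r=\delta_{j-1}$ and $\eta=\eta_1r^{m-2}$, with $\eta_1$ a small constant. Each perturbation vanishes near all earlier curves and is constant on $B_{r/4}$. Set
$$
\delta_j=c\,\delta_{j-1}^{1+(m-2)\theta},
$$
with $c\le1/4$ small enough. This is valid for both types of curve because $\theta\ge1/2$.

On $B_{\delta_j}$ the current field equals $f_0$ plus a constant. Outside that disc, the proof of Proposition 4 uses only Lemma 1(a). The proposition thus applies with the constants of $f_0$, and its smooth perturbation has $C^m$ norm at most $C\eta r^{2-m}=C\eta_1$.

The gradients of the perturbations have disjoint supports, and their sup norms decrease geometrically. Their sum therefore has $C^m$ norm at most $C\eta_1\le\rho$.

Finally, $d_j\le C(1+(m-2)\theta)^j$ for $m\ge3$, and $d_j\le C(j+1)$ for $m=2$. The counting argument above completes the proof. ∎

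## VII. Conclusions and Open Problems

For generic $C^{2,\alpha}$ fields, exact measurements and deterministic strategies, the local worst-case cost of learning the topology induced partition is now known up to an additive constant. The bisection of [1] can be improved to $\Lambda\ln\ln(1/\epsilon)$ primitives and no further.

The simulations in [1] favor aggressive strategies in the long run, an effect attributed there to the discovery of more extrema. Theorem 1 identifies a separate advantage, which persists after all extrema are known. A gradient line measures the scale of the field near a saddle, and a single isoline does not.

Several questions remain. Our adversary reacts to the robot's choices, so the lower bounds do not cover the expected cost of randomized strategies or averages over Gaussian fields. We have not shown that the coefficient in Theorem 2 is attained. The strategies also use exact curves and unrestricted computation, and it would be useful to know how much of their advantage survives sensor noise.
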